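# Always Is Enough for Limit-Closed Strong Safety in PCTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety property of probabilistic trees is strongly safe if it survives the repetition and the deletion of nodes. This paper determines which formulas of probabilistic CTL (PCTL) can be rewritten using only literals, conjunction, disjunction and "always, with probability at least $q$". They are exactly the strongly safe formulas that are closed under pointwise limits of trees. The limit condition cannot be dropped, so the strong safety fragment of Katoen, Song and Zhang is not complete in the sense they claimed. We show that it captures precisely the limit-closed case. If a limit-closed, strongly safe formula has $m$ probabilistic operators, then every finite counterexample reduces to one of height at most $2^m$. Consequently, entailment is decidable for formulas with rational bounds that are promised to be limit-closed and strongly safe.

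## 1 Introduction

A safety property is one whose violations show up after finitely many steps [1]. Sistla [11] singled out the *strong* safety properties, which remain true when states of an execution are repeated or omitted. An observer who samples a correct system at irregular moments never sees such a property violated. Sistla proved that an LTL formula is strongly safe exactly when it has a positive equivalent whose only temporal operator is $\Box$.

Results that turn a semantic closure condition into a syntactic normal form are called preservation theorems. Their prototype is the Łoś–Tarski theorem on substructures, which has an analogue for the modal $\mu$-calculus [5] but fails over finite structures [12]. For probabilistic systems, a van Benthem theorem is known for a real-valued modal logic [14]. It concerns bisimulation invariance and gives approximations by formulas.

Katoen, Song and Zhang [9] carried safety and strong safety over to probabilistic trees. They defined a fragment $\mathrm{PCTL}_{ssafe}$ of PCTL [8] and stated that it is sound and complete for strong safety [9, Theorem 9]. They left open whether its formulas can be written with $\Box$ alone.

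This paper asks which semantic condition actually characterises the positive $\Box$-formulas within PCTL. Strong safety turns out to be too weak, because it takes no account of small changes in transition probabilities. Adding closure under limits of such changes gives the exact answer. The idea of comparing systems through small perturbations is familiar from behavioural metrics [6].

The difficulty is that the formula is arbitrary. It may use next, until, negation and any probability bounds, and its subformulas need not share its closure properties. Its set of models can be very complicated, as PCTL validity is $\Pi^1_1$-hard [4]. We therefore work with the convex geometry of successor distributions, which also underlies the satisfiability results in [3,4]. We show that a threshold matters only if the quantity it tests is excessive, in a sense modelled on optimal stopping [7]. We then show that every such quantity is a reachability probability. To bound counterexamples, we sample a tree at its first visits to target sets. Křetínský and Rotar [10] use this idea for fragments in which the targets can be read off the syntax. Apart from [9], we know of no earlier study of preservation under deletion of states for a probabilistic logic.

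Our contributions are:

- A preservation theorem: a PCTL formula has a positive $\Box$-equivalent iff it is strongly safe and limit-closed.
- A strongly safe formula with no equivalent in $\mathrm{PCTL}_{ssafe}$, and a positive answer to the question on $\Box$ in [9].
- A bound on the height of counterexamples to limit-closed, strongly safe formulas. No such bound exists without limit closure.
- Decidable entailment and computable normal forms, for formulas with rational bounds that are promised to have both properties.

*Organisation of the paper.* Section 2 fixes notation, and Section 3 states the characterisation. Section 4 passes to finite trees. Section 5 analyses a single transition. Section 6 treats counterexamples and their consequences, and Section 7 lists what remains open. The appendix contains the proofs.

## 2 Preliminaries

For a distribution $\mu$ and a real function $h$, let $\mu(h)=\sum_t\mu(t)h(t)$. The Dirac distribution at $t$ is $\delta_t$. We write $[j]=\{1,\dots,j\}$. A *label* is a subset of a fixed finite set of atomic propositions.

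### 2.1 Probabilistic Trees

A *probabilistic tree* (PT) is a rooted tree in which every node has a label and a non-empty countable set of children. The edges leaving a node carry positive probabilities that sum to one. These are the total PTs of [9], taken up to renaming of nodes. A *property* is a set of PTs. We use three operations at a node $v$.

- *Stuttering* gives $v$ a single new child with the same label. This copy takes over the former children of $v$.
- *Shrinking* deletes $v$, which must not be the root. Its children are attached to its parent, and the edge probabilities are multiplied.
- *Freezing* replaces the subtree at $v$ by an infinite path that repeats the label of $v$.

**Definition 1 (Strong safety [9]).** A property $P$ is *safe* if it contains every PT that, for each $n$, agrees with some member of $P$ on its first $n$ levels. It is *strongly safe* if it is also closed under stuttering and shrinking.

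### 2.2 Probabilistic CTL

State and path formulas are given by
$$\Phi::=a\mid\neg\Phi\mid\Phi\wedge\Phi\mid[\varphi]_{\bowtie q},\qquad \varphi::=\mathsf X\Phi\mid\Phi\,\mathsf U\,\Phi\mid\Phi\,\mathsf W\,\Phi,$$
where ${\bowtie}\in\{<,\le,\ge,>\}$ and $q\in[0,1]$. A node satisfies $[\varphi]_{\bowtie q}$ if the probability of the paths from it that satisfy $\varphi$ is $\bowtie q$. A PT satisfies a formula if its root does, and we identify a formula with its set of models. Let $\Box\Phi=\Phi\,\mathsf W\,\mathit{false}$.

PCTL is invariant under probabilistic bisimulation [2]. In particular, truth is unaffected by *splitting* a subtree into identical siblings that share its probability, or by *merging* identical siblings.

**Definition 2 (Fragments).** Each fragment below contains the propositional formulas and is closed under $\wedge$, $\vee$ and the listed constructions.

1. $\mathrm{PCTL}_{\Box}$: $[\Box\Phi]_{\ge q}$.
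2. $\mathrm{PCTL}_{ssafe}$: $[\Phi_1\mathsf W\Phi_2]_{\ge q}$, where $\Phi_2$ is a positive Boolean combination of formulas $[\Box\Phi]_{\ge1}$ with $\Phi$ in the fragment.
3. $\mathrm{PCTL}_{safe}$: $[\mathsf X\Phi]_{\ge q}$ and $[\Phi_1\mathsf W\Phi_2]_{\ge q}$.

The last two come from [9]. There, $\mathrm{PCTL}_{safe}$ has a further clause for upper bounds on until, which reduces to the clause for $\mathsf W$ by duality.

## 3 Strong Safety and Limits

The question on $\Box$ raised in [9] has a short answer.

**Proposition 1.** *$\mathrm{PCTL}_{ssafe}$ and $\mathrm{PCTL}_\Box$ express the same properties.*

These properties have a closure property that Definition 1 does not mention.

**Definition 3 (Limit closure).** PTs $T_n$ *converge* to $T$ if nodes can be named so that, for every node $v$ of $T$:

- for all large $n$, $v$ is a node of $T_n$ with the same label and parent, and
- the probability of the edge entering $v$ converges to its probability in $T$.

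A property is *limit-closed* if it contains all limits of sequences of its members.

Branches whose probability tends to zero may disappear in the limit. Every limit-closed property is safe.

**Lemma 1.** *Every $\mathrm{PCTL}_{safe}$-formula is limit-closed. Every $\mathrm{PCTL}_\Box$-formula is limit-closed and strongly safe.*

**Example 1 (Closure is not compositional).** The formula $\mathit{Stay}(b)=[\Box(\neg b\vee[\mathsf Xb]_{\ge1})]_{\ge1}$ says that $b$ persists once it holds. The formula $[a\,\mathsf W\,b]_{\ge1/2}$ is not strongly safe, since the path $\{a\}\{b\}\varnothing^\omega$ shrinks to $\{a\}\varnothing^\omega$. Their conjunction is strongly safe, as it is equivalent to
$$[\Box(\neg b\vee[\Box b]_{\ge1})]_{\ge1}\wedge[\Box(a\vee b)]_{\ge1/2}.$$

Such a rewriting is not always possible. Call a node *mixed* if it has a child satisfying $c$ and a child satisfying $d$. The formula
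$$\Psi_{mix}=\mathit{Stay}(c)\wedge\mathit{Stay}(d)\wedge\big[\neg e\ \mathsf W\ (\neg e\wedge[\mathsf Xc]_{>0}\wedge[\mathsf Xd]_{>0})\big]_{\ge1}$$
says that $c$ and $d$ persist and that every $e$-node has a mixed proper ancestor.

**Theorem 1.** *$\Psi_{mix}$ is strongly safe but not limit-closed. Hence it has no equivalent in $\mathrm{PCTL}_{ssafe}$.*

So the completeness half of [9, Theorem 9] fails as stated. Merely forbidding strict bounds does not repair it, because $[\mathsf Xc]_{>0}\equiv[\mathit{false}\,\mathsf U\,[\mathsf Xc]_{\le0}]_{\le0}$. Our main result is that limit closure is the only missing condition.

**Theorem 2 (Preservation).** *For a PCTL formula $\Phi$, the following are equivalent:*

1. *$\Phi$ is limit-closed and strongly safe;*
2. *$\Phi$ is equivalent to a $\mathrm{PCTL}_\Box$-formula;*
3. *$\Phi$ is equivalent to a $\mathrm{PCTL}_{ssafe}$-formula.*

*If $\Phi$ has $m$ probabilistic operators, the formula in 2 can be chosen with nesting depth at most $2^m$, and with each bound equal to $1$, $q$ or $1-q$ for a bound $q$ of $\Phi$.*

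With Lemma 1, this recovers Sistla's characterisation for the syntactically safe formulas.

**Corollary 1.** *A $\mathrm{PCTL}_{safe}$-formula is strongly safe iff it is equivalent to a $\mathrm{PCTL}_\Box$-formula.*

The next three sections develop the proof of Theorem 2.

## 4 Finite Trees

### 4.1 Reducts

The *leaf* $\langle A\rangle$ is the infinite path labelled $A$ throughout. *Finite trees* are generated from leaves by forming $(A,\mu)$, where $A$ is the root label and $\mu$ is a finitely supported distribution of finite trees. From now on, all distributions are of this kind.

We identify $(A,\delta_{\langle A\rangle})$ with $\langle A\rangle$, so every finite tree has a unique form $t=(A_t,\mu_t)$. Leaves have height $0$. The height of a distribution is the largest height in its support. A non-leaf $t$ has height one more than $\mu_t$.

**Definition 4 (Reducts).** The relations $\preceq$ on finite trees and $\sqsubseteq$ on distributions are the least pre-orders such that:

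- (R1) $(A_t,\delta_t)\preceq t$ and $\langle A_t\rangle\preceq t$;
- (R2) $(A,\nu)\preceq(A,\mu)$ if $\nu\sqsubseteq\mu$;
- (R3) $(1-p)\kappa+p\nu\sqsubseteq(1-p)\kappa+p\delta_t$ for all $\kappa$ and $p\in[0,1]$, if $\nu=\mu_t$ or $\nu=\delta_s$ with $s\preceq t$.

If $s\preceq t$, we call $s$ a *reduct* of $t$.

The relation $\sqsubseteq$ is compatible with convex combinations, since mixing a step (R3) with a fixed distribution gives another such step. By (R1) and (R2),
$$\nu\sqsubseteq\delta_t\quad\text{implies}\quad(A_t,\nu)\preceq t.\tag{1}$$

When the root label $A$ is understood, put $\mu^\varepsilon=(1-\varepsilon)\mu+\varepsilon\delta_{\langle A\rangle}$. Put $t^\varepsilon=(A_t,\mu_t^\varepsilon)$. Then $t^\varepsilon\preceq t$ by (1), and so $t^\varepsilon\preceq t^\eta$ for $0\le\eta\le\varepsilon\le1$.

For finite trees we only need convergence within a fixed shape, generated by these rules:

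- Constant sequences of trees converge to their value.
- If $\mu_n\to\mu$, then $(A,\mu_n)\to(A,\mu)$.
- If $p_{n,i}\to p_i$ and $t_{n,i}\to t_i$ for $i\in[k]$, then $\sum_i p_{n,i}\delta_{t_{n,i}}\to\sum_ip_i\delta_{t_i}$.

Convergence is preserved by taking subsequences and by mixing with a fixed distribution. A set of finite trees is *hereditary* if it is closed under reducts and under these limits.

**Lemma 2.**

1. *The finite trees satisfying a limit-closed, strongly safe formula form a hereditary set.*
2. *For every PT $T$ there are finite trees $t_1,t_2,\dots$ such that, for every limit-closed, strongly safe formula $\Phi$, we have $T\models\Phi$ iff $t_n\models\Phi$ for all $n$.*

### 4.2 Tests

Fix a formula $\Phi$. Number its probabilistic subformulas $1,\dots,m$, inner ones first. If the $j$-th is $[\mathsf X\Psi]_{\bowtie q}$, let $g_j$ be the indicator function of $\Psi$. If it is $[\varphi]_{\bowtie q}$ for an until or weak until $\varphi$, let $g_j(t)$ be the probability of $\varphi$ in $t$. The *tests of index $j$* are $g_j$ and $1-g_j$.

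Every test $h$ takes only the values $0$ and $1$ on leaves. There are also disjoint sets $\mathit{One}(h)$ and $\mathit{Zero}(h)$, Boolean combinations of the arguments of its operator, such that
$$h(t)=\begin{cases}1&t\in\mathit{One}(h),\\0&t\in\mathit{Zero}(h),\\ \mu_t(h)&\text{otherwise.}\end{cases}\tag{2}$$

**Definition 5 (Definability).** Let $S\subseteq[m]$. A set of distributions is *$S$-definable* if it is a finite Boolean combination of conditions $\mu(g_j)\bowtie q$ with $j\in S$ and $q\in[0,1]$. A set $X$ of finite trees is *$S$-definable* if $\{\mu:(A,\mu)\in X\}$ is so for every label $A$.

Induction on $j$, using (2), shows that $\mathit{One}(h)$ and $\mathit{Zero}(h)$ are $[j-1]$-definable for $h$ of index $j$, and that the $j$-th subformula is $[j]$-definable. So $\Phi$ is $[m]$-definable. These definitions use only the bounds of $\Phi$ as thresholds.

## 5 Analysing One Transition

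Our induction requires us to study sets of distributions relative to a convex ambient set.

**Definition 6 (Frames and ideals).** An *$A$-frame* is a convex, $\sqsubseteq$-downward closed set $K$ of distributions that contains $\delta_{\langle A\rangle}$. Its *carrier* $|K|$ is the union of the supports of its members. A set $P\subseteq K$ is an *$S$-ideal of $K$* if:

1. $P$ is $\sqsubseteq$-downward closed, and closed under $\mu\mapsto\mu^\varepsilon$ for $\varepsilon\in[0,1]$;
2. $P$ is *closed in $K$*: it contains every limit in $K$ of a sequence from $P$;
3. $P$ is the intersection of $K$ with an $S$-definable set.

By (R3), carriers are closed under reducts and children.

We use two basic kinds of frame. The first is the set of all distributions. The second is $K_u$, the least $A_u$-frame containing $\mu_u$, for a finite tree $u$. Since $\{\nu:\nu\sqsubseteq\delta_u\}$ is an $A_u$-frame containing $\mu_u$,
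$$\nu\in K_u\quad\text{implies}\quad\nu\sqsubseteq\delta_u\ \text{ and }\ (A_u,\nu)\preceq u.\tag{3}$$

**Definition 7 (Excessive tests).** A test $h$ is *excessive on $K$* if

- $\nu(h)\le\mu(h)$ whenever $\nu\sqsubseteq\mu\in K$, and
- $\mu(h)\le\liminf\mu_n(h)$ whenever $\mu_n\to\mu$ within $K$.

For a set $Z$ of tests, let $K_Z=\{\mu\in K:\mu(h)=0\text{ for all }h\in Z\}$.

**Lemma 3 (Boxes).** *Every $S$-ideal $P$ of an $A$-frame $K$ is a finite union of boxes*
$$\{\mu\in K_Z:\ \mu(h_1)\le q_1,\ \dots,\ \mu(h_k)\le q_k\},$$
*where $K_Z$ is an $A$-frame closed in $K$, and each $h_i$ is excessive on $K_Z$. All tests involved have index in $S$. For each $i$, either $q_i$ or $1-q_i$ is a threshold in the definition of $P$.*

Informally, a threshold on a non-excessive test cannot bound $P$. Some operation that preserves $P$ would carry a nearby distribution across it.

Next we identify the excessive tests. Call a limit $t_n\to t$ *$K$-admissible* if there are $\kappa$ and $p>0$ with $(1-p)\kappa+p\delta_s\in K$ for all $s\in\{t,t_1,t_2,\dots\}$. This holds, for instance, if all these trees are reducts of one member of $|K|$.

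**Lemma 4 (Targets).** *Let $h$ be a test of index $j$ that is excessive on a frame $K$. There is a set $Y_h$ of finite trees, $[j-1]$-definable using only bounds of $\Phi$, such that:*

1. *$h=1$ on $|K|\cap Y_h$;*
2. *if $t\in|K|\setminus Y_h$, then $h(t)=\mu_t(h)$ and $h(\langle A_t\rangle)=0$;*
3. *$|K|\setminus Y_h$ is closed under reducts and $K$-admissible limits.*

*In particular, for $t\in|K|$, the value $h(t)$ is the probability of reaching $Y_h$ from $t$.*

## 6 Counterexamples of Bounded Height

Targets are defined by tests of smaller index. This permits an induction on the rank $r(S)=\sum_{j\in S}2^{j-1}$.

**Lemma 5.** *If $P\ne K$ is an $S$-ideal of a frame $K$, then $K\setminus P$ contains a distribution of height at most $r(S)$.*

**Theorem 3.** *Let $\Phi$ be a limit-closed, strongly safe formula with $m$ probabilistic operators. Every finite tree that violates $\Phi$ has a reduct of height at most $2^m$ that violates $\Phi$.*

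The bound depends neither on the tree nor on the probability bounds in $\Phi$. It requires limit closure.

**Proposition 2.** *For every $n$, some finite tree violates $\Psi_{mix}$ although all its reducts of height less than $n$ satisfy $\Psi_{mix}$.*

By Theorem 3, it remains to describe hereditary sets up to a given height.

**Lemma 6.** *Let $Q$ consist of $0$, $1$ and the numbers $q$ and $1-q$ for the bounds $q$ of $\Phi$. Let $X$ be hereditary and $[m]$-definable with thresholds in $Q$. For every $d$ there is a $\mathrm{PCTL}_\Box$-formula $\Gamma$, of nesting depth at most $d$ and with bounds in $Q\setminus\{0\}$, such that:*

1. *all members of $X$ satisfy $\Gamma$;*
2. *all finite trees of height at most $d$ that satisfy $\Gamma$ belong to $X$.*

Theorem 2 follows from Theorem 3 and Lemma 6. So does the following contrast with the undecidability of general PCTL validity [4].

**Corollary 2.** *Consider PCTL formulas with rational bounds that are promised to be limit-closed and strongly safe. Entailment between two such formulas is decidable, and an equivalent $\mathrm{PCTL}_\Box$-formula is computable from each.*

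## 7 Conclusions

Within PCTL, the positive $\Box$-formulas are characterised by closure under stuttering, shrinking and limits. Without limits, both the normal form and the bound on counterexamples fail.

We have not characterised the strongly safe formulas that are not limit-closed, and we do not claim that the bound $2^m$ is optimal. Extensions to PCTL* and to Markov decision processes also remain open.

## References

1. B. Alpern, F. B. Schneider. Recognizing safety and liveness. *Distributed Computing* 2, 1987.
2. C. Baier, J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.
3. T. Brázdil, V. Forejt, J. Křetínský, A. Kučera. The satisfiability problem for probabilistic CTL. LICS 2008.
4. M. Chodil, A. Kučera. The satisfiability and validity problems for probabilistic computational tree logic are highly undecidable. arXiv:2504.19207, 2025.
5. G. D'Agostino, M. Hollenberg. Logical questions concerning the $\mu$-calculus: interpolation, Lyndon and Łoś–Tarski. *J. Symbolic Logic* 65, 2000.
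6. J. Desharnais, V. Gupta, R. Jagadeesan, P. Panangaden. Metrics for labelled Markov processes. *Theoretical Computer Science* 318, 2004.
7. E. B. Dynkin, A. A. Yushkevich. *Markov Processes: Theorems and Problems*. Plenum, 1969.
8. H. Hansson, B. Jonsson. A logic for reasoning about time and reliability. *Formal Aspects of Computing* 6, 1994.
9. J.-P. Katoen, L. Song, L. Zhang. Probably safe or live. CSL-LICS 2014; arXiv:1401.7171.
10. J. Křetínský, A. Rotar. The satisfiability problem for unbounded fragments of probabilistic CTL. CONCUR 2018; arXiv:1806.11418.
11. A. P. Sistla. Safety, liveness and fairness in temporal logic. *Formal Aspects of Computing* 6, 1994.
12. W. W. Tait. A counterexample to a conjecture of Scott and Suppes. *J. Symbolic Logic* 24, 1959.
13. A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
14. P. Wild, L. Schröder, D. Pattinson, B. König. A van Benthem theorem for quantitative probabilistic modal logic. arXiv:1810.04722, 2018.

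## A Proofs

The proofs follow the order of the statements, except that Theorem 2 comes after the lemmas it uses.

### Proposition 1

Every node is reached with positive probability. So $[\Box\Phi]_{\ge1}$ is inherited by descendants, and the same holds for every formula $\Phi_2$ allowed on the right of $\mathsf W$ in $\mathrm{PCTL}_{ssafe}$. For such $\Phi_2$, the path formulas $\Phi_1\mathsf W\Phi_2$ and $\Box(\Phi_1\vee\Phi_2)$ hold on the same paths. Structural induction gives a translation into $\mathrm{PCTL}_\Box$.

Conversely, $[\Box\Phi]_{\ge q}\equiv[\Phi\,\mathsf W\,[\Box\mathit{false}]_{\ge1}]_{\ge q}$, as noted in [9]. ∎

### Lemma 1

We show by induction on $\Phi\in\mathrm{PCTL}_{safe}$ that if $T_n\to T$ and $T\not\models\Phi$, then $T_n\not\models\Phi$ for all large $n$. The propositional and Boolean cases are immediate.

Let $T$ violate $[\Phi_1\mathsf W\Phi_2]_{\ge q}$. Then there are finitely many pairwise incomparable finite paths, of total probability above $1-q$, on which $\Phi_2$ fails throughout and $\Phi_1$ fails at the end. The subtrees at their finitely many nodes converge, and so do their probabilities. Hence the same paths witness a violation in $T_n$ for large $n$. For $\mathsf X$, use finitely many children of the root.

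It remains to show that $\mathrm{PCTL}_\Box$-formulas are preserved when $T'$ arises from $T$ by one stuttering or shrinking. Again use induction; root labels do not change. Each node $v'$ of $T'$ comes from a node $v$ of $T$. The subtree at $v'$ either equals that at $v$ or arises from it by one such operation. So, by induction, $\Phi$ holds at $v'$ if it holds at $v$. The natural bijection between the paths of $T$ and $T'$ preserves probability. Thus the probability of $\Box\Phi$ does not decrease. ∎

### Theorem 1

A violation of $\Psi_{mix}$ is either an edge along which $c$ or $d$ is lost, or an $e$-node without a mixed proper ancestor. Both are determined by finitely many levels, so $\Psi_{mix}$ is safe.

Persistence of $c$ and $d$ is preserved by stuttering and shrinking. Apply one of these operations to a PT in which $c$ and $d$ persist. Let $w$ be an $e$-node that is not deleted, and let $v$ be a proper ancestor of $w$. Define $v'$ to be the new copy if $v$ is stuttered, the parent of $v$ if $v$ is deleted, and $v$ otherwise.

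Then $v'$ is a proper ancestor of $w$. If $v$ had a child satisfying $x\in\{c,d\}$, then $v'$ has one too. This remains true when that child is the deleted node, because its children satisfy $x$. So a mixed $v$ yields a mixed $v'$. A new copy of an $e$-node lies below the original and shares its ancestors. Hence $\Psi_{mix}$ is strongly safe.

Finally, the trees
$$\big(\varnothing,\ (1-2\varepsilon)\delta_{\langle\{e\}\rangle}+\varepsilon\delta_{\langle\{c\}\rangle}+\varepsilon\delta_{\langle\{d\}\rangle}\big)$$
satisfy $\Psi_{mix}$ for $0<\varepsilon<1/2$, but their limit for $\varepsilon\to0$ does not. The last claim follows from Proposition 1 and Lemma 1. ∎

### Lemma 2

1. By induction on Definition 4, every reduct is obtained by finitely many splittings, mergings, stutterings, shrinkings and freezings. All of these preserve the formula, since freezing a node is the limit of stuttering it repeatedly. A convergent sequence of finite trees converges in the sense of Definition 3 after splitting siblings. This follows by induction on the convergence rules.

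2. Exhaust the nodes of $T$ by increasing finite sets $N_n$ that contain the root and are closed under parents. Obtain $T_n$ by freezing every node outside $N_n$ whose parent is in $N_n$. There are finitely many labels, so merging identical siblings turns $T_n$ into a finite tree $t_n$.

   We have $T_n\to T$, which gives one implication. For the other, enumerate the nodes frozen in $T_n$, and stutter each of the first $k$ of them $k$ times in $T$. The resulting PTs converge to $T_n$ as $k\to\infty$. ∎

### Lemma 3 (Boxes)

All tests in this proof have index in $S$. Put $\ell(\mu)=(\mu(g_j))_{j\in S}$, and view tests also as affine functions on $\mathbb R^S$.

A *wall* is a hyperplane $\{g_j=q\}$, where $q\in(0,1)$ is a threshold in the definition of $P$. It can also be written $\{1-g_j=1-q\}$. *Chambers* are the components of the complement of the walls. Call $\mu$ *regular* if $\ell(\mu)$ lies in a chamber, and put $Z(\mu)=\{h:\mu(h)=0\}$. For regular $\mu\in K$, membership in $P$ depends only on its chamber and on $Z(\mu)$.

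Call a pair $(C,Z)$ *extremal* if $Z$ is inclusion-minimal among the sets $Z(\tau)$ with $\tau\in P$ and $\ell(\tau)$ in the chamber $C$.

*Step 1: if $(C,Z)$ is extremal, then $K_Z$ is an $A$-frame closed in $K$.* Take a witness $\tau$. Since $C$ is open and $\ell$ is bounded, there is $\lambda\in(0,1)$ with $\ell((1-\lambda)\tau+\lambda\mu)\in C$ for all $\mu$. The zero set of this mixture is $Z\cap Z(\mu)$. By minimality, for $\mu\in K$,
$$\mu\in K_Z\iff(1-\lambda)\tau+\lambda\mu\in P.$$
So $K_Z$ is downward closed and closed in $K$. It contains $\delta_{\langle A\rangle}$ because $\tau^\lambda\in P$, and it is convex.

Define $B(C,Z)\subseteq K_Z$ by imposing $\mu(h)\le q$ whenever $\{h=q\}$ is a wall, $h<q$ on $C$, and $h$ is excessive on $K_Z$. We show that $P$ is the union of these boxes over all extremal pairs.

*Step 2: the boxes cover $P$.* Let $\mu\in P$. The point $\ell(\delta_{\langle A\rangle})$ has coordinates in $\{0,1\}$, so it lies on no wall. Hence, for all small $\varepsilon>0$, the distribution $\mu^\varepsilon\in P$ is regular and lies in one fixed chamber $C$. Choose an extremal $(C,Z)$ with $Z\subseteq Z(\mu^\varepsilon)\subseteq Z(\mu)$. As $\ell(\mu)$ is in the closure of $C$, we get $\mu\in B(C,Z)$.

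*Step 3: crossing a wall.* Fix an extremal $(C,Z)$. Let $V=\ell(K_Z)$, a convex set with relative interior $V^\circ$. A test outside $Z$ is non-negative and not identically zero on $V$, so it is positive on $V^\circ$. Thus $Z(\mu)=Z$ whenever $\ell(\mu)\in V^\circ$.

Call a chamber *good* if it contains $\ell(\mu)\in V^\circ$ for some $\mu\in P\cap K_Z$. Then every $\mu\in K_Z$ whose image lies in that chamber and in $V^\circ$ belongs to $P$. The chamber $C$ is good, because it is open, meets $V$, and its witness has zero set $Z$.

As $V$ contains a point on no wall, each wall meets the affine hull of $V$ in a hyperplane of that hull or not at all. Call this intersection its *trace*. Let $z\in V^\circ$ lie on exactly one trace, say that of $\{h=q\}$. Take a small relative ball $N\subseteq V^\circ$ around $z$ that meets no other trace.

*Claim.* If $h$ is not excessive on $K_Z$ and the chamber containing $N\cap\{h<q\}$ is good, then so is the chamber containing $N\cap\{h>q\}$.

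Since $h$ is not excessive, there are $\alpha_n,\beta\in K_Z$ with $\liminf\alpha_n(h)<\beta(h)$, such that either $\alpha_n$ is constant and $\beta\sqsubseteq\alpha_n$, or $\alpha_n\to\beta$. Passing to a subsequence, assume $\ell(\alpha_n)\to v$ with $\gamma:=\beta(h)-h(v)>0$.

Choose $\lambda\in(0,1)$ so small that, for all $z'$ in some smaller ball around $z$, both
$$\frac{z'-\lambda v}{1-\lambda}\qquad\text{and}\qquad z'+\lambda(\ell(\beta)-v)$$
lie in $N$. Choose such a $z'$ with $q-\lambda\gamma<h(z')<q$. Choose $\kappa\in K_Z$ whose image is the first displayed point.

The images of $(1-\lambda)\kappa+\lambda\alpha_n$ tend to $z'$, so these distributions eventually belong to $P$. By downward closure or by closedness, $(1-\lambda)\kappa+\lambda\beta\in P$. Its image is the second displayed point, where $h>q$. This proves the claim.

*Step 4: $B(C,Z)\subseteq P$.* Let $\mu\in B(C,Z)$. Take $\sigma\in K_Z$ with $\ell(\sigma)\in C\cap V^\circ$, and put $\mu_\varepsilon=(1-\varepsilon)\mu+\varepsilon\sigma$. For small $\varepsilon>0$, the point $y=\ell(\mu_\varepsilon)$ lies in $V^\circ$ and on no wall, and it satisfies all inequalities of the box.

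Choose $x\in C\cap V^\circ$ such that the segment from $x$ to $y$ never meets two distinct traces at one point. This excludes only finitely many proper affine subspaces of choices for $x$. The segment lies in $V^\circ$.

Write a wall crossed by the segment as $\{h=q\}$ with $h(x)<q<h(y)$. Then $h$ is not excessive on $K_Z$, for otherwise $h\le q$ would be an inequality of the box. By the claim, every chamber along the segment is good. So $\mu_\varepsilon\in P$. Letting $\varepsilon\to0$ gives $\mu\in P$. ∎

### Lemma 4 (Targets)

By Definition 7 and (R3), the following hold on $|K|$:

- $h(s)\le h(t)$ if $s\preceq t$;
- $\mu_t(h)\le h(t)$;
- $h(t)\le\liminf h(t_n)$ for $K$-admissible limits $t_n\to t$.

Define
$$Y_h=\{t:\ h(\langle A_t\rangle)=1,\text{ or }t^\varepsilon\in\mathit{One}(h)\text{ for all sufficiently small }\varepsilon>0\}.$$
For a fixed root label, the truth of $\mu^\varepsilon(g_i)\bowtie q$ is constant for small $\varepsilon>0$ and is determined by the sign of $\mu(g_i)-q$. So $Y_h$ is definable from the same tests and thresholds as $\mathit{One}(h)$.

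Every member of $Y_h$ has a reduct on which $h=1$. This proves item 1.

Now let $t\in|K|$ and $A=A_t$. If $h(\langle A\rangle)=0$ and $t^\varepsilon\notin\mathit{One}(h)$, then (2) gives
$$h(t^\varepsilon)\le(1-\varepsilon)\mu_t(h)\le1-\varepsilon.\tag{4}$$
Also, $h(t^\varepsilon)$ is non-increasing in $\varepsilon$, and $t^1=\langle A\rangle$. It follows that
$$t\notin Y_h\iff h(t^\varepsilon)<1\text{ for all }\varepsilon\in(0,1].\tag{5}$$
In that case $h(\langle A\rangle)=0$, and (4) holds for all $\varepsilon\in(0,1]$.

For item 2, the limit $t^{1/n}\to t$ is admissible. So (4) gives $h(t)\le\mu_t(h)$, and the reverse inequality was noted above.

For item 3, first let $t_n\to t$ be admissible with $t_n\notin Y_h$. Then $t_n^\varepsilon\to t^\varepsilon$ is admissible too. By (4), $h(t^\varepsilon)\le1-\varepsilon$ for all $\varepsilon\in(0,1]$, so $t\notin Y_h$.

For reducts, it suffices to check a single step (R1) or (R2) from $t\in|K|\setminus Y_h$ to $s$.

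- If $s=\langle A\rangle$, then $h(s)=0$, so $s\notin Y_h$.
- If $s=(A,\nu)$ with $\nu\sqsubseteq\mu_t$, then $s^\varepsilon\preceq t^\varepsilon$, and (5) applies.
- If $s=(A,\delta_t)$, put $s_n=(A,\delta_{t^{1/n}})\preceq t^{1/n}$. Then $h(s_n)<1$, so $s_n\notin Y_h$. The limit $s_n\to s$ consists of reducts of $t$ and is thus admissible. Hence $s\notin Y_h$.

The final statement follows from items 1 and 2 by induction on height. ∎

### Lemma 5

We use induction on $d=r(S)$, for all labels and frames at once. Let $K$ be an $A$-frame. If $S=\varnothing$, then $P=\varnothing$ and $\delta_{\langle A\rangle}$ is as required.

Let $S\neq\varnothing$. Assume that $P$ contains $K^{\le d}$, the set of members of $K$ of height at most $d$. We prove that $P=K$. Let $H$ be the set of tests with index in $S$ that are excessive on $K$.

*Step 1: for $\mu\in K$ and $\varepsilon\in(0,1)$, there is $\nu_\varepsilon\in K^{\le d}$ with $\nu_\varepsilon(h)\ge(1-\varepsilon)\mu(h)$ for all $h\in H$.*

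As long as the support of $\mu$ contains a non-leaf $t$ outside $\bigcup_{h\in H}Y_h$, replace $t$ by $\mu_t$. This process terminates and stays in $K$. By Lemma 4, it preserves $\mu(h)$ for $h\in H$.

It now suffices to replace each non-leaf $u$ in the support by a reduct $s$ of height at most $d$ with $h(s)\ge(1-\varepsilon)h(u)$ for all $h\in H$. Let $P'$ be the set of $\nu\in K_u$ that satisfy at least one of the following:

- (a) $(A_u,\nu)\notin Y_h$, for some $h\in H$ with $u\in Y_h$;
- (b) $\nu(h)\le(1-\varepsilon)h(u)$, for some $h\in H$ with $u\notin Y_h$ and $h(u)>0$.

Each condition (a) satisfies items 1 and 2 of Definition 6, by (3) and Lemma 4(3).

For (b), choose $\kappa$ and $p>0$ with $(1-p)\kappa+p\delta_u\in K$. By (3), the map $\nu\mapsto(1-p)\kappa+p\nu$ sends $K_u$ into $K$. It preserves $\sqsubseteq$ and limits, so $h$ is excessive on $K_u$. Moreover $h(\langle A_u\rangle)=0$. Thus each condition (b) also satisfies items 1 and 2, and so does the finite union $P'$.

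Let $j$ be the largest index of a test $h\in H$ with $u\in Y_h$. The conditions (a) are $[j-1]$-definable. No condition (b) has index $j$, since one test of index $j$ has $u$ in its target and the other vanishes at $u$. Hence $P'$ is an $S'$-ideal of $K_u$ for
$$S'=[j-1]\cup(S\setminus\{j\}),\qquad r(S')<d.$$

By Lemma 4(2), $\mu_u\notin P'$. The induction hypothesis gives $\nu\in K_u\setminus P'$ of height less than $d$. Put $s=(A_u,\nu)\preceq u$. If $u\in Y_h$, then $h(s)=1$. For the other $h\in H$, we have $h(s)\ge\nu(h)\ge(1-\varepsilon)h(u)$.

*Step 2: let $Z$ be a set of tests with index in $S$ such that $K_Z$ is an $A$-frame closed in $K$. If $K^{\le d}\subseteq K_Z$, then $K_Z=K$.*

Let $E=\{t\in|K|:h(t)=0\text{ for all }h\in Z\}$. Given $u\in|K|$, take a member of $K$ with $u$ in its support and freeze all its other trees. This gives $p>0$ and a distribution $\kappa$ on leaves of $|K|$ such that
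$$(1-p)\kappa+p\delta_s\in K\quad\text{for all }s\preceq u.\tag{6}$$
It follows that $E$ contains all members of $|K|$ of height at most $d$, including all leaves of $|K|$. Therefore the distribution in (6) belongs to $K_Z$ iff $s\in E$. This has two consequences:

- $E=|K_Z|$, so $E$ is closed under reducts and children;
- $E$ is closed under limits in which all terms and the limit are reducts of one $u\in|K|$.

Suppose $u\in|K|\setminus E$ has minimal height. It is not a leaf, so its children and $\langle A_u\rangle$ lie in $E$. The distributions supported in $E$ form an $A_u$-frame containing $\mu_u$. Thus $|K_u|\subseteq E$.

Let $P'=\{\nu\in K_u:(A_u,\nu)\in E\}$. By (3) and the closure properties of $E$, it satisfies items 1 and 2 of Definition 6. For $\nu\in K_u$ and $h\in Z$ we have $\nu(h)=0$. So, by (2), $\nu\in P'$ iff $(A_u,\nu)\notin\mathit{One}(h)$ for all $h\in Z$. Hence $P'$ is a $[\max S-1]$-ideal of $K_u$, and this index set has rank less than $d$.

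Since $\mu_u\notin P'$, the induction hypothesis yields a reduct of $u$ of height at most $d$ outside $E$. This is a contradiction. So $E=|K|$, that is, $K_Z=K$.

*Step 3: $P=K$.* Averaging finitely many members of $K^{\le d}$, choose $\sigma\in K^{\le d}$ such that every test vanishing at $\sigma$ vanishes on all of $K^{\le d}$.

Let $\mu\in K$, and take $\nu_\varepsilon$ from Step 1. Then $(1-\varepsilon)\nu_\varepsilon+\varepsilon\sigma\in K^{\le d}\subseteq P$. Along some sequence $\varepsilon\to0$, these distributions lie in a single box $B\subseteq P$ of Lemma 3.

The tests in its set $Z$ vanish at $\sigma$, so $K^{\le d}\subseteq K_Z$. By Step 2, $K_Z=K$. Hence each inequality $h\le q$ of $B$ has $h\in H$, and Step 1 gives $(1-\varepsilon)^2\mu(h)\le q$. Letting $\varepsilon\to0$ shows that $\mu\in B\subseteq P$. ∎

### Theorem 3

Let $u\not\models\Phi$. By Lemma 2, the set $\{\nu\in K_u:(A_u,\nu)\models\Phi\}$ is an $[m]$-ideal of $K_u$. It omits $\mu_u$. By Lemma 5, it omits some $\nu\in K_u$ of height at most $2^m-1$. By (3), $(A_u,\nu)$ is the required reduct. ∎

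### Proposition 2

Let $x_i=c$ for odd $i$ and $x_i=d$ for even $i$. Put
$$t_0=\langle\{e\}\rangle,\qquad t_i=\big(\varnothing,\ \tfrac12\delta_{t_{i-1}}+\tfrac12\delta_{\langle\{x_i\}\rangle}\big).$$
The tree $t_n$ has no mixed node, so it violates $\Psi_{mix}$. It also has the following property. The propositions $c$ and $d$ persist, and every $e$-node has proper ancestors $v_n,\dots,v_1$, in this order from the root and not necessarily distinct, such that $v_i$ has a child satisfying $x_i$.

Splitting, merging and freezing preserve this property. So do stuttering and shrinking, because the map $v\mapsto v'$ in the proof of Theorem 1 weakly preserves the order of ancestors. Thus every reduct $s$ of $t_n$ has the property.

If $s\not\models\Psi_{mix}$, some $e$-node of $s$ has no mixed proper ancestor. We may take it to be the first $e$-node on its path. Consecutive $v_i$ are then distinct, so this node has depth at least $n$. Hence $s$ has height at least $n$. ∎

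### Lemma 6

We use induction on $d$, for all $X$ at once. Let $\chi_A$ be the propositional formula stating that the label is $A$. For $d=0$, take the disjunction of the $\chi_A$ with $\langle A\rangle\in X$. This works because $\langle A_t\rangle\preceq t$.

Let $d>0$. For each $A$, the set $P_A=\{\mu:(A,\mu)\in X\}$ is an $[m]$-ideal of the $A$-frame $K$ of all distributions. Decompose it by Lemma 3, and consider one box $B$ with data $Z$, $h_i$, $q_i$.

Here $K_Z$ consists of the distributions supported in $E=\{t:h(t)=0\text{ for all }h\in Z\}$. As $K_Z$ is a frame closed in $K$, the set $E$ is hereditary. All limits within $E$ are $K_Z$-admissible. So, by Lemma 4, each $X_i=E\setminus Y_{h_i}$ is hereditary. By (2) and Lemma 4, $E$ and the $X_i$ are $[m]$-definable with thresholds in $Q$.

Let $\Gamma_E$ and $\Gamma_i$ be their formulas for height $d-1$, and put
$$\Gamma_{A,B}=\chi_A\wedge[\Box\Gamma_E]_{\ge1}\wedge\bigwedge_i[\Box\Gamma_i]_{\ge1-q_i},$$
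omitting any conjunct with bound $0$. Let $\Gamma$ be the disjunction of all $\Gamma_{A,B}$.

1. Let $t\in X$ have root label $A$. Then $(A,\delta_t)\in X$, so $\delta_t$ lies in some box $B$. Thus $t$ and all its descendants lie in $E$. Also $h_i(t)\le q_i$. By Lemma 4, a path from $t$ stays in $X_i$ with probability at least $1-q_i$. Hence $t\models\Gamma_{A,B}$.

2. Let $t\models\Gamma_{A,B}$ have height at most $d$. The subtrees below its root have height at most $d-1$. They satisfy $\Gamma_E$, so they lie in $E$, and $\mu_t\in K_Z$. Those in $Y_{h_i}$ violate $\Gamma_i$. By Lemma 4, $\mu_t(h_i)$ is the probability of reaching $Y_{h_i}$ after at least one step. It is therefore at most the probability of reaching a violation of $\Gamma_i$, which is at most $q_i$. So $\mu_t\in B\subseteq P_A$, and $t\in X$. ∎

### Theorem 2 and Corollary 1

Items 2 and 3 are equivalent by Proposition 1, and they imply item 1 by Lemma 1.

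Assume item 1. By Lemma 2, the set $X$ of finite trees satisfying $\Phi$ is hereditary. Let $\Gamma$ be given by Lemma 6 for $X$ and $d=2^m$. It has the stated depth and bounds. Every finite tree satisfying $\Phi$ satisfies $\Gamma$.

Suppose a finite tree satisfies $\Gamma$ and violates $\Phi$. By Theorem 3, it has a reduct of height at most $d$ that violates $\Phi$. This reduct satisfies $\Gamma$ by Lemmas 1 and 2, contradicting Lemma 6.

So $\Phi$ and $\Gamma$ agree on finite trees. Both are limit-closed and strongly safe, so they agree on all PTs by Lemma 2(2).

Corollary 1 follows because $\mathrm{PCTL}_{safe}$-formulas are limit-closed. ∎

### Corollary 2

Let $\Phi$ and $\Psi$ satisfy the promise, and let $\Psi$ have $m$ probabilistic operators. By Lemma 2 and Theorem 3, $\Phi$ fails to entail $\Psi$ iff some finite tree of height at most $2^m$ satisfies $\Phi\wedge\neg\Psi$.

As in [3], the branching can be bounded too. Let $g_1,\dots,g_k$ be the functions of Section 4.2 for $\Phi\wedge\neg\Psi$. By Carathéodory's theorem, any distribution can be replaced by one on at most $k+1$ members of its support with the same values $\mu(g_1),\dots,\mu(g_k)$. Doing this from the leaves upwards preserves all values $g_j(t)$ and the truth of the formula, by Section 4.2.

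Only finitely many labelled shapes remain. For each, recursion (2) expresses the existence of suitable edge probabilities as a first-order sentence over the real ordered field. Such sentences are decidable [13].

To compute a normal form of $\Phi$, enumerate the $\mathrm{PCTL}_\Box$-formulas with rational bounds and test entailment in both directions. Each candidate satisfies the promise by Lemma 1, and the search terminates by Theorem 2. ∎
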